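# Exact Worst-Case Safety–Efficiency Exponents for Networked Control over State-dependent Wireless Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vehicles in a factory shadow the wireless links of nearby control loops, so their motion and the transmission power determine both cost and safety. This paper finds the optimal tradeoff between the two, at the level of exponents, over all history-dependent policies. The loops are nonlinear and satisfy linear Lyapunov inequalities, and safety is required in the worst case over that class. The vehicles form a finite Markov decision process whose transition graph is strongly connected and does not depend on the action. Strict feasibility is assumed. Let δ be the excess average cost and ε ≤ δ the probability of leaving a ball of radius r. For one loop, we determine the exact powers of δ and ε in the least possible r. They are finite outside a countable set of plant growth rates. For several loops the exponent is the value of a convex program, under a finite-memory condition that always holds for loops with two-rate Lyapunov functions. Exact exponents for moment safety follow as well. Acknowledgments are essential. When the safety constraint binds, policies that ignore them need log r of order at least δ⁻¹ log(1/ε) for ε ≤ δ³. With acknowledgments and finite exponents, order log(1/ε) suffices.

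**Index Terms**—Co-design, stochastic safety, shadow fading, networked control system, large deviations.

## I. Introduction

### A. Background and Motivation

A forklift that passes between a robot and its remote controller degrades their radio link. Hu, Wang, Orlik, Koike-Akino and Guo [1] modeled this coupling by letting the dropout probability depend on the transmission power and on the state of a Markov decision process (MDP). They asked how motion and power should be chosen together so that the loop is safe and the factory is efficient. Their method optimizes stationary policies subject to a sufficient condition for safety.

A sufficient condition does not tell how much safety a budget can buy. Loss bursts of every length occur, so no bounded set can be guaranteed invariant. A specification therefore consists of three numbers: the radius $r$ of the safe set, the probability $\varepsilon$ of being outside it, and the cost. There is a limiting cost $J^*$ below which $\varepsilon$ cannot be made small for any $r$. We study the least radius $r^*(\delta,\varepsilon)$ that any policy can guarantee at cost $J^*+\delta$.

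### B. Related Work

Hu and Tamba [2] extended [1] to Markov channels and average costs, again under sufficient stability conditions. Wang et al. [3] treated several loops and vehicles. Like Gatsis et al. [4], they minimize cost subject to a prescribed expected decrease of Lyapunov functions. Liu et al. [5] gave a necessary and sufficient condition for stable remote estimation of several linear systems over uncontrolled Markov channels. These works do not determine the best safety level at a given cost.

The logarithm of a Lyapunov function behaves like a queue, and under a fixed policy this produces power tails [7]. The closest methods thus come from queueing theory. Berry and Gallager [8] and Neely [9] found the order of the optimal power–delay tradeoff, which is logarithmic for piecewise linear costs. Finite buffers are studied at the level of orders in [10]. Exact overflow asymptotics, without a cost constraint, appear in [11]–[13].

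We borrow from Banerjee, Kanoria and Qian [12] the idea of centering a homogeneous Lyapunov function at an optimized resting point. That paper also separates state-dependent from state-independent control. Our growth rates are those of risk-sensitive control [14], and our steering rule follows Blackwell's approachability principle [15].

The present problem has further features. The channel is itself controlled, and the effect of a packet depends on the length of the preceding burst. In addition, cost and safety are prescribed with different exponents, so the set of affordable actions changes along an excursion.

### C. Contribution

The results are worst-case over the class in Assumption II.1. They assume the channel model of Assumption II.4 and strict feasibility (Assumption IV.1).

1. For one loop, the setting of [1], Theorem IV.4 determines the exponents of $r^*$. They are finite for all but countably many plant growth rates. If they are finite and the safety constraint binds, then for $\varepsilon\le\delta\le1$
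$$r^*(\delta,\varepsilon)=\delta^{-\max(1,1/\kappa_-)-1/\kappa_+}\,(\delta/\varepsilon)^{1/\kappa^*}\,\varepsilon^{o(1)}. \tag{1}$$
The numbers $\kappa_-,\kappa_+,\kappa^*$ are roots of scalar equations. In particular, every fixed budget above $J^*$ buys the same tail exponent $\kappa^*$ as an unlimited budget.
2. For $d$ loops, under the finite-memory Assumption IV.2, the same theorem gives the exponent as a convex program in $d+1$ variables. When the exponent is finite, a two-mode policy attains it, and Theorem IV.5 gives the corresponding law for moments.
3. The policies of [1] do not use acknowledgments. If the safety constraint binds, Theorem IV.7 shows that every such policy, stationary or not, has tail exponent $O(\delta)$.

Section II sets up the model and Section III develops the probabilistic tools. Section IV states the main results, which Section V illustrates. All proofs are in the Appendix.

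**Notations.** The maximum, sum and Euclidean norms are $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$. Inequalities, logarithms and the positive part $y^+$ act on vectors coordinatewise. The all-ones vector is $\mathbf 1$, and $\mathbf 1_I$ is the indicator vector of $I$. The support function of a set $K$ is $h_K(\xi)=\sup_{y\in K}\langle\xi,y\rangle$. We write $\overline{\mathbb E}Z_k=\limsup_n n^{-1}\sum_{k<n}\mathbb EZ_k$, and define $\overline{\Pr}$ likewise. The letter $C$ denotes positive constants that may change from line to line. They never depend on time, on the policy, or on the scale parameter $L$ used below.

## II. System Model: Control Loops Coupled to a Markov Decision Process

### A. The $\mathcal G$ Systems

Loops $i=1,\dots,d$ transmit at times $t_k=kT$. As in [1], each has a closed-loop state $x_i$, a network-induced error $e_i$ and a disturbance $|w_i|\le1$, with
$$\dot x_i=f_i^x(t,x_i,e_i,w_i),\qquad \dot e_i=f_i^e(t,x_i,e_i,w_i),\qquad e_i(t_k^+)=(1-\gamma_k^i)e_i(t_k).$$
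Here $\gamma_k^i=1$ if the packet arrives and $\gamma_k^i=0$ otherwise. The loops start at rest one period before $t_0$.

**Assumption II.1.** Each loop has locally Lipschitz functions $U(x_i)$ and $W(e_i)$, bounded above and below by positive multiples of $|x_i|$ and $|e_i|$, such that between transmissions
$$\frac{d}{dt}\begin{pmatrix}U\\W\end{pmatrix}\le M\begin{pmatrix}U\\W\end{pmatrix}+\mu_0|w_i|\mathbf 1,\qquad M=\begin{pmatrix}-\mu_1&\mu_2\\ \mu_3&\mu_4\end{pmatrix}. \tag{2}$$
The constants $\mu_j>0$ depend on $i$. Moreover $[e^{MT}]_{11}<1$, so the loop is stable without losses.

The second row of (2) is Assumption III.2 of [1]. The first is a Lyapunov form of the exponential input-to-state stability assumed there.

The matrix $M$ has eigenvalues $\lambda_-<0<\lambda_+$. Put
$$\rho_i=e^{\lambda_+T},\qquad q_i=e^{(\lambda_--\lambda_+)T},\qquad \chi_i=\frac{-\mu_1-\lambda_-}{\lambda_+-\lambda_-},\qquad \omega_i(\tau)=\chi_i+(1-\chi_i)q_i^\tau .$$
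Let $\tau_k^i\ge1$ be the *age* of loop $i$. That is, $\tau_0^i=1$, and $\tau_{k+1}^i$ equals $1$ after a success and $\tau_k^i+1$ after a loss. Define the *envelope* by
$$V_0^i=1,\qquad V_{k+1}^i=e^{X_k^i}V_k^i+1,\qquad X_k^i=\log\rho_i+\gamma_k^i\log\omega_i(\tau_k^i). \tag{3}$$

**Proposition II.2.** Every loop satisfying Assumption II.1 has $|x_i(t)|\le CV_k^i$ on $[t_{k-1},t_k]$, for every loss sequence and disturbance. One such system, with the same constants $\mu_j$ and with $w_i\equiv1$, has $|x_i(t_k)|\ge V_k^i/C$ for every loss sequence.

Worst-case safety of the class is therefore safety of $V_k$, up to a constant factor in the radius. From now on we use only (3) and the facts $\rho_i>1$, $0<\chi_i<1$, $0\le q_i<1$ and $\rho_i\omega_i(1)<1$.

**Remark II.3.** The value $q_i=0$ is allowed. It describes *two-rate* discrete-time loops, whose Lyapunov function grows by at most one factor after a loss and contracts by another after a success, up to a bounded disturbance term; compare [6].

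### B. The $\mathcal M$ System and the Dropout Channel

The MDP has a finite state set $\mathcal S$ and a finite action set $A$. An action $u$ specifies both motion and transmission powers, and it costs $c(s,u)$. Given the past and $(s_k,u_k)=(s,u)$, the variables $s_{k+1}$ and $\gamma_k\in\{0,1\}^d$ are independent, with laws $P(\cdot|s,u)$ and $\Theta(\cdot|s,u)$. Losses of different loops may be correlated.

**Assumption II.4.** Every $\Theta(\cdot|s,u)$ has full support. The support of $P(\cdot|s,u)$ does not depend on $u$ and defines a strongly connected graph.

For $d=1$, the first condition is the requirement $\theta\in(0,1)$ of [1]. The second describes noisy actuation, and it excludes vehicles that execute their commands exactly.

### C. Policies and Costs

A *policy* chooses $u_k$, possibly at random, from the states up to time $k$ and the earlier actions and acknowledgments $\gamma_j$. It is *blind* if it ignores the acknowledgments. Measuring the plant does not improve the worst case, because the state of the extremal system in Proposition II.2 is a function of the acknowledgments.

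The cost of a policy is $J=\overline{\mathbb E}\,c(s_k,u_k)$. We use the average cost, as in [2], [3], because under discounting an asymptotic safety requirement can be postponed almost for free.

Write $\sigma_k=(s_k,\tau_k)$ for the extended state and $S_n=\sum_{k<n}X_k$. A *rule* is a map $f$ from extended states to actions. Its long-run averages of $c$ and $X$, which exist by Appendix A, are denoted by $\bar c_f$ and $\bar X_f$.

## III. Stochastic Safety

A *menu* $B$ assigns a nonempty set $B(\sigma)\subset A$ to each extended state. It has *finite memory* if, for some $N$, it depends only on $s$ and $\min(\tau,N\mathbf 1)$. A $B$-policy uses only actions from the menu. All menus in this section have finite memory. For $\xi\in\mathbb R^d$ let
$$F_n(\xi,\sigma)=\min_{B\text{-policies}}\mathbb E_\sigma e^{\langle\xi,S_n\rangle},\qquad \Lambda_B(\xi)=\lim_n\frac1n\log F_n(\xi,\sigma),$$
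$$v_B(\xi)=\inf\{t>0:\Lambda_B(\xi/t)\le0\}\in[0,\infty].$$
The function $v_B$ is positively homogeneous. Informally, it is the margin in $\langle\xi,\log V\rangle$ needed to reduce an escape probability by the factor $e$.

**Lemma III.1.**

(a) $\Lambda_B$ exists and is Lipschitz. Also $H^{-1}\le e^{-n\Lambda_B(\xi)}F_n(\xi,\sigma)\le H$ for all $n,\sigma$, where $H$ is uniform over bounded sets of $\xi$.

(b) For $\xi\ne0$, $\Lambda_B(\xi)$ has the sign of $v_B(\xi)-1$. Moreover $v_B(\xi)\ge|\xi|/C$, and $v_B$ is continuous away from $0$ as a map into $[0,\infty]$.

(c) If a rule with actions in $B$ has $\langle\xi,\bar X_f\rangle<0$, then $v_B(\xi)<\infty$.

(d) Let $B_N$ equal $B$ when all ages are at most $N$, and $A$ otherwise. Then $\Lambda_{B_N}(\xi)\to\Lambda_B(\xi)$ as $N\to\infty$.

The next lemma shows that escape cannot be made too rare in a direction where $\Lambda_B>0$.

**Lemma III.2.** Let $\Lambda_B>0$ on a compact set $\Xi$. Take any $\xi\in\Xi$, $t\ge0$, policy and initial state. With probability at least $e^{-t}/C$, within $C(t+1)$ steps either $\langle\xi,S_n\rangle>t$ or an action outside $B$ is used.

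Conversely, a whole convex set of directions with $\Lambda_B<0$ can be controlled at once. For a compact convex $G\ni0$ and an integer $m$, define the smoothed support function
$$\Psi_G(y)=\max_{\xi\in G}\Big\{\langle\xi,y\rangle-\frac{m^2\|\xi\|^2}{2}\Big\}=\min_{y'}\Big\{h_G(y')+\frac{\|y-y'\|^2}{2m^2}\Big\}. \tag{4}$$
The equality is the usual duality for Moreau envelopes [17].

**Lemma III.3.** Fix $\vartheta\in(0,1)$ and $\epsilon_0>0$, and let $\bar\xi=\max\{|\xi|_1:v_B(\xi)\le\vartheta\}$. For every large $m$ there is $C_0\ge1$ with the following property. Suppose that $G\subset\{v_B\le\vartheta\}$, and that $2\xi\in G$ whenever $\xi\in G$ and $\|\xi\|<\epsilon_0$. Then for every $y$ and $\sigma$ some $B$-policy satisfies
$$\mathbb E_\sigma e^{\Psi_G(y+S_m)+2\bar\xi}\le\tfrac14e^{\Psi_G(y)}+C_0. \tag{5}$$

For such $G$ we have $h_G-C\le\Psi_G\le h_G$, with $C$ depending on $m$. Also $\Psi_G$ is $\bar\xi$-Lipschitz in the maximum norm.

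## IV. Safety and Efficiency: The Optimal Exponents

### A. The Limiting Cost and the Free Actions

**Assumption IV.1.** Some convex combination of the vectors $\bar X_f$ is negative in every coordinate.

The concave function $D(\eta)=\min_f\{\bar c_f+\langle\eta,\bar X_f\rangle\}$ then attains its maximum on $\mathbb R_+^d$. Fix a maximizer $\eta$ and put
$$J^*=D(\eta),\qquad I=\{i:\eta_i>0\},\qquad \mathcal C=\{\xi:\xi_i\ge0\text{ for }i\notin I\}.$$
By Lagrange duality, $J^*$ is the least cost of a mixture of rules with nonpositive drift. We say that the safety constraint *binds* if $\eta\neq0$.

The average-cost optimality equation (Appendix A) provides a bounded function $\phi$ for which
$$\Delta(\sigma,u)=c(s,u)+\mathbb E[\langle\eta,X_0\rangle+\phi(\sigma_1)\mid\sigma_0=\sigma,\,u_0=u]-\phi(\sigma)-J^*$$
satisfies $\min_u\Delta(\sigma,u)=0$. Hence, under any policy,
$$\mathbb E\sum_{k<n}\big(c(s_k,u_k)-J^*\big)=\mathbb E\sum_{k<n}\Delta(\sigma_k,u_k)-\langle\eta,\mathbb ES_n\rangle+O(1). \tag{6}$$

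Call the actions in $A_0(\sigma)=\{u:\Delta(\sigma,u)=0\}$ *free*. Write $\Lambda_0,v_0$ for the functions of this menu, and $\Lambda,v$ for those of the full menu $A$. By Assumption IV.1 and Lemma III.1(c), $v$ is finite on $\mathbb R^d_+$.

**Assumption IV.2.** The menu $A_0$ has finite memory.

The instance is called *regular* if $v_0$ is finite on $\mathcal C$.

**Proposition IV.3.** Let Assumptions II.4 and IV.1 hold.

(i) If all $q_i=0$, Assumption IV.2 holds. With the other data fixed, the instance is regular for almost every admissible $(\rho_1,\dots,\rho_d)$.

(ii) If $d=1$, Assumption IV.2 holds. With the other data fixed, the instance is regular for all but countably many admissible $\rho_1$.

(iii) In general, $\Delta$ extends continuously to infinite ages. Assumption IV.2 holds if exactly one action is free at each state having an infinite age.

### B. Main Results

The following quantities measure safety in probability and in expectation, in the spirit of the notions P2 and E2 of [1]:
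$$r^*(\delta,\varepsilon)=\inf\big\{r:\text{some policy has }J\le J^*+\delta\text{ and }\overline{\Pr}\{|V_k|>r\}\le\varepsilon\big\},$$
$$r_p^*(\delta)=\inf\big\{r:\text{some policy has }J\le J^*+\delta\text{ and }\overline{\mathbb E}|V_k|^p\le r^p\big\}.$$
By (13) below, a policy with violation probability $\varepsilon$ at any finite radius has $J\ge J^*-C\varepsilon$.

For $0\le a\le b$ and $\ell\ge0$, define three closed convex sets:
$$\Omega_t=\{y:\langle\xi,y\rangle+t\,v(\xi)\le\ell|\xi|_1\ \text{ for all }\xi\ge0\},$$
$$K=\{y:y^+\in\Omega_{b-a},\ y_i\ge0\text{ for }i\in I\},$$
$$\mathcal Z(a,b,\ell)=\{z\in K:z\ge a\mathbf 1_I,\ \langle\xi,z\rangle+a\,v_0(\xi)\le h_K(\xi)\ \text{ for all }\xi\in\mathcal C\}.$$
Here $0\cdot\infty=0$. Finally, let
$$\Gamma(a,b)=\inf\{\ell:\mathcal Z(a,b,\ell)\ne\emptyset\},\qquad \frac1{\kappa^*}=\Gamma(0,1)=\max_{\xi\ge0,\,|\xi|_1=1}v(\xi). \tag{7}$$
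Since $h_K(\xi)$ is concave in $\ell$, this is a semi-infinite convex program in $(\ell,z)$.

To read these sets, take $\delta=e^{-aL}$, $\varepsilon=e^{-bL}$ and $r=e^{\ell L}$, and follow the vector $L^{-1}\log V_k$. Starting in $\Omega_{b-a}$, unrestricted actions can keep the chance of a violation near $\varepsilon/\delta$. Starting in $\mathcal Z$, free actions can keep the chance of leaving $K$ near $\delta$. The bound $z\ge a\mathbf 1_I$ keeps the cost of counteracting the disturbance at order $\delta$.

**Theorem IV.4.** Let Assumptions II.4, IV.1 and IV.2 hold.

(i) If the instance is regular, then $\Gamma$ is finite, and
$$\log r^*(\delta,\varepsilon)=\Gamma\Big(\log\frac1\delta,\log\frac1\varepsilon\Big)+o\Big(\log\frac1\varepsilon\Big)$$
as $\varepsilon\to0$, uniformly in $\delta\in[\varepsilon,1]$. This remains true if $\Pr\{|V_k|>r\}\le\varepsilon$ is required at every time $k$.

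(ii) Otherwise, $\log r^*(\delta,\varepsilon)/\log(1/\delta)\to\infty$ as $\delta\to0$ with $\varepsilon\le\delta$.

**Theorem IV.5.** Let the same assumptions hold. If $p>\kappa^*$, every policy has $\overline{\mathbb E}|V_k|^p=\infty$. If $0<p<\kappa^*$ and the instance is regular, then $r_p^*(\delta)=\delta^{-\Gamma_p+o(1)}$ as $\delta\to0$, where
$$\Gamma_p=\inf\big\{\ell-1/p:\ \text{some }z\in\mathcal Z(1,1,\ell)\text{ has }z\le(\ell-1/p)\mathbf 1\big\}.$$

**Remark IV.6.** Consider a regular instance with $d=1$ and $\eta>0$, and put $\kappa_\pm=1/v_0(\pm1)$. Thus $\kappa_+$ and $-\kappa_-$ are the nonzero roots of $\Lambda_0$, and $\kappa^*$ is the positive root of $\Lambda$. Here $K=[0,\ell-(b-a)/\kappa^*]$, so
$$\Gamma(a,b)=a\max\Big(1,\frac1{\kappa_-}\Big)+\frac a{\kappa_+}+\frac{b-a}{\kappa^*},\qquad \Gamma_p=\max\Big(1,\frac1{\kappa_-}\Big)+\Big(\frac1{\kappa_+}-\frac1p\Big)^+.$$
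The first formula gives (1).

### C. A Two-Mode Policy

Fix $0<a\le b$, a point $z\in\mathcal Z(a,b,\ell)$, a slack $\vartheta\in(0,1)$ and a large $L$. Let
$$G=\{\xi:h_K(\xi)-\langle\xi,z\rangle\le\vartheta a\}.$$
For each $\hat y\in K\cap\mathbb R_+^d$, choose weights $\beta_i(\hat y)$, bounded away from zero, such that
$$G(\hat y)=\Big\{\xi\ge0:\sum_i\xi_i/\beta_i(\hat y)\le1\Big\}\subset\{v\le\vartheta\}. \tag{8}$$
Appendix D specifies the weights, a block length $m$ and a constant $C_1$.

Time is divided into blocks of $m$ steps. Let $S^{(j)}$ be the sum of $X_k$ over block $j$. The policy stores a vector $Y_j$, starting from $Lz+C_1\mathbf 1$ and updated by
$$\tilde Y_j=Y_j+S^{(j)},\qquad Y_{j+1}=\log(\mathbf 1+e^{\tilde Y_j}).$$
It also stores an *anchor* $\hat y$, initially $z$. It starts in normal mode.

- **Normal mode.** Use the $A_0$-policy of Lemma III.3 for $G$ at the point $Y_j-Lz$. If $\tilde Y_j\in LK$, set $\hat y=\tilde Y_j^+/L$ and continue. Otherwise keep the anchor and enter recovery.
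- **Recovery mode.** Set $\zeta_0=0$. In block $l=0,1,\dots$ of this phase, use the full-menu policy of Lemma III.3 for $G(\hat y)$ at the point $\zeta_l$. With $S$ the sum over that block, set $\zeta_{l+1}=(\zeta_l+S)^++2\cdot\mathbf 1$. Stop at the first $l\ge(\ell+1)L$ with $\exp\Psi_{G(\hat y)}(\zeta_l)\le4C_0$. Then reset $Y=Lz+C_1\mathbf 1$ and $\hat y=z$, and return to normal mode.

### D. Policies without Acknowledgments

**Theorem IV.7.** Let Assumptions II.4 and IV.1 hold, and let $\eta\ne0$. For all small $\delta>0$ and all $r\ge2$, every blind policy with $J\le J^*+\delta$ satisfies
$$\overline{\Pr}\{|V_k|>r\}\ge C^{-1}\delta^2r^{-C\delta}.$$

For small $\delta$ and $\varepsilon\le\delta^3$, a blind policy therefore needs $\log r\ge\log(1/\varepsilon)/(C\delta)$. Its $p$-th moment is infinite whenever $p>C\delta$.

## V. Numerical Examples

Take one two-rate loop with factor $2$ after a loss and $1/2$ after a success. A forklift occupies a clear cell or a shadowing cell, where the loss probabilities are $0.05$ and $0.95$. Three commands, with costs $0$, $1$ and $4$, send it to the shadowing cell with probabilities $17/18$, $7/18$ and $1/18$. The next packet is then lost with probability $\theta_u=0.9$, $0.4$ or $0.1$.

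Here $\eta=1/\log2$, $J^*=0.8$, and the first two commands are free. The growth rates are minima over $u$ of $\log(\theta_u2^\xi+(1-\theta_u)2^{-\xi})$. Hence $\kappa_+=\log_21.5$ and $\kappa_-=\kappa^*=\log_29$. With rounded exponents,
$$r^*(\delta,\varepsilon)=\delta^{-2.39}\varepsilon^{-0.32+o(1)},\qquad r_1^*(\delta)=\delta^{-1.71+o(1)}.$$
At $\delta=0.05$, a blind random mixture of the two free commands has tail exponent $\log_2(1.05/0.95)\approx0.14$. The optimal tail exponent at the same cost is $3.17$.

The mixed directions in (7) matter. Take two such loops with independent losses, one MDP state, and two actions with loss probabilities $(0.1,0.8)$ and $(0.8,0.1)$. Either loop alone can reach tail exponent $3.17$. The direction $\xi=(1/2,1/2)$ shows that together they have $\kappa^*\le\log_22.25\approx1.17$.

## VI. Conclusion

Under the stated assumptions, the worst-case tradeoff between safety and efficiency is determined by two risk-sensitive growth rates, one for the free actions and one for all actions. In regular instances, expensive actions are needed only during rare excursions, which the policy detects from acknowledgments.

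The results concern exponents and a class of plants, and a particular plant may do better. Exactly executed motion is not covered, nor are several loops that violate Assumption IV.2.

## Appendix

### A. Proof of Proposition II.2, and Preliminaries

Drop the index $i$. The off-diagonal entries of $M$ are positive. By the comparison principle, $(U,W)$ is therefore bounded by the solution $(\bar U,\bar W)$ of (2) with equality, with $|w|=1$, and with the same resets. This planar linear system itself satisfies Assumption II.1, with $U=|x|$ and $W=|e|$. It remains to compare $\bar U$ with $V$.

We have $[e^{M\tau T}]_{11}=\rho^\tau\omega(\tau)$. Let $y$ be the value of $\bar U$ at the last success, and let $y'$ be the value of $e^{X_k}V_k$ there. Both are $0$ initially. After $\tau$ periods, $\bar U$ equals $\rho^\tau\omega(\tau)y$ plus a positive term of exact order $\rho^\tau$, while $V=\rho^{\tau-1}y'+\sum_{l<\tau}\rho^l$.

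From one success to the next, $y$ and $y'$ thus obey affine recursions with the same multiplier and comparable positive forcing terms. They stay within a constant factor of each other. Consequently $\bar U(t_k)$ and $V_k$ both have exact order $\rho^{\tau_k}(y+1)$. On $[t_{k-1},t_k]$ we have $\bar U\le C\rho^{\tau_k}(y+1)$. ∎

Assumption II.4 has the following consequence.

**(R)** Fix $N$. From any extended state, any given extended state with ages at most $N$ is reached at some deterministic time $j\le C_N$ with probability at least $1/C_N$, under every policy.

To see this, prescribe a walk of length at least $N$ in the transition graph, together with a suitable loss pattern.

We also use a standard theorem [16, Ch. V]. Consider a countable MDP with finitely many actions and bounded costs, in which the expected hitting time of one state is bounded over all policies and initial states. Then the average-cost optimality equation has a bounded solution, with a bound depending only on these two bounds.

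By (R), this theorem gives $\phi$. Applied to a single rule, it gives
$$|\mathbb E_\sigma S_n-n\bar X_f|\le C\qquad\text{for all }f,\sigma,n, \tag{9}$$
and likewise for the cost. So $(\bar c_f,\bar X_f)$ is continuous on the compact product space of rules. By (R), the stationary law of every rule is positive everywhere. By (6), a rule therefore attains $D(\eta)$ if and only if all its actions are free.

### B. Proofs of Lemmas III.1–III.3

*Proof of Lemma III.1.* (a) Let $B$ have memory $N$. Run the system from $(s,\tau)$ and from $(s,\min(\tau,N\mathbf 1))$ with the same actions and outcomes. The menus agree forever, and the increments differ only at the first success of each loop. So the two values of $F_n$ are within a constant factor.

If $\sigma'$ has ages at most $N$ and $n\ge C_N$, then (R) and the boundedness of $X$ give $F_n(\xi,\sigma)\ge F_{n-j}(\xi,\sigma')/C\ge F_n(\xi,\sigma')/C$. Smaller $n$ are covered by boundedness. Hence $\sup_\sigma F_n\le H\inf_\sigma F_n$.

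By dynamic programming, the supremum is submultiplicative in $n$ and the infimum is supermultiplicative. Thus the limit exists and $\inf_\sigma F_n\le e^{n\Lambda_B}\le\sup_\sigma F_n$. It is Lipschitz because $X$ is bounded.

(b) We first show that $\Lambda_B(t\xi)<t\Lambda_B(\xi)$ for $0<t<1$ and $\xi\neq0$. Choose $i$ with $\xi_i\ne0$, and then $m$ with $\omega_i(1)^{-m|\xi_i|}\ge2H^2$. Let $Z=e^{\langle\xi,S_m\rangle}F_n(\xi,\sigma_m)$, under a policy for which $\mathbb EZ=F_{n+m}(\xi,\sigma)$.

Consider two events: all packets are lost for $m$ steps, or exactly those of loop $i$ arrive. Their probabilities are bounded below, and the values of $Z$ on them differ by a factor of at least $2$. So $Z/\mathbb EZ$ is bounded and has variance bounded below, uniformly in $n$ and $\sigma$. Strict concavity gives $\mathbb EZ^t\le(1-\epsilon)(\mathbb EZ)^t$ for a fixed $\epsilon>0$. By induction, $F_{jm}(t\xi,\sigma)\le(1-\epsilon)^jF_{jm}(\xi,\sigma)^t$, which proves the claim.

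Thus $\Lambda_B(t\xi)/t$ is strictly increasing in $t>0$. Next, $X^i\ge1/C$ after a loss and $X^i\le-1/C$ after a success. Full support then gives $\Lambda_B(\xi)\ge|\xi|/C-C$. These two facts and the continuity of $\Lambda_B$ imply (b).

(c) By (9), some $n$ has $\mathbb E_\sigma\langle\xi,S_n\rangle\le-1$ for all $\sigma$. Then $\sup_\sigma F_n(t\xi,\sigma)<1$ for small $t>0$, so $\Lambda_B(t\xi)<0$.

(d) Clearly $\Lambda_{B_N}\le\Lambda_B$. Let $\psi=\limsup_ne^{-n\Lambda_B(\xi)}F_n(\xi,\cdot)$, which takes values in $[H^{-1},H]$, and put
$$Z(\sigma,u)=\mathbb E[e^{\langle\xi,X_0\rangle}\psi(\sigma_1)\mid\sigma,u]/\psi(\sigma).$$
Dynamic programming gives $\log Z\ge\Lambda_B(\xi)$ for $u\in B(\sigma)$. For every action, $\log Z\ge\Lambda_B(\xi)-C$.

Tilt each transition by the normalized factor $e^{\langle\xi,X_k\rangle}\psi(\sigma_{k+1})$. Under the tilted law, all packets of a step arrive with conditional probability at least some $\epsilon>0$. At times $k\ge N$, some age therefore exceeds $N$ with probability at most $(1-\epsilon)^N$. For every $B_N$-policy, Jensen's inequality gives
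$$\mathbb Ee^{\langle\xi,S_n\rangle}\ge H^{-2}\,\tilde{\mathbb E}\prod_{k<n}Z(\sigma_k,u_k)\ge H^{-2}\exp\big(n\Lambda_B(\xi)-CN-Cn(1-\epsilon)^N\big).$$
Let $n\to\infty$ and then $N\to\infty$. ∎

*Proof of Lemma III.2.* Replace the policy by a $B$-policy from its first action outside $B$ onward. This shows that it suffices to treat $B$-policies. Let $\nu$ be the first time that $\langle\xi,S_\nu\rangle>t$. After $\nu$, switch to the minimizing policy for the remaining part of a horizon $n$. Lemma III.1(a) gives
$$H^{-1}e^{n\Lambda_B(\xi)}\le e^t+\Pr\{\nu\le n\}\,e^{t+C}He^{n\Lambda_B(\xi)}.$$
Choose $n\le C(t+1)$ so that the left side is at least $2e^t$. ∎

*Proof of Lemma III.3.* Let $\xi$ be the maximizer in (4). It is the gradient of $\Psi_G$ at $y$, and this gradient is $m^{-2}$-Lipschitz. Since $\|S_m\|\le Cm$,
$$\Psi_G(y+S_m)\le\Psi_G(y)+\langle\xi,S_m\rangle+C,$$
with $C$ independent of $m$. Under the policy attaining $F_m(\xi,\sigma)$, the left side of (5) is at most $Ce^{\Psi_G(y)+m\Lambda_B(\xi)}$.

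On the compact set $\{v_B\le\vartheta,\ \|\xi\|\ge\epsilon_0\}$, the function $\Lambda_B$ is bounded above by a negative constant. For such $\xi$, (5) holds once $m$ is large. If $\|\xi\|<\epsilon_0$, comparing $\xi$ with $2\xi$ in (4) gives $\langle\xi,y\rangle\le\frac32m^2\|\xi\|^2$. Then $\Psi_G(y)\le m^2\epsilon_0^2$ and $\Lambda_B(\xi)\le0$, so the left side of (5) is at most a constant $C_0$. ∎

### C. Proof of Proposition IV.3

We first show that $v_0(\xi)<\infty$ whenever the directional derivative $D'(\eta;\xi)$ is negative. Let $f_t$ attain $D(\eta+t\xi)$. Then
$$D(\eta)+t\langle\xi,\bar X_{f_t}\rangle\le D(\eta+t\xi)\le D(\eta)+tD'(\eta;\xi).$$
A limit point $f$ of $f_t$ as $t\downarrow0$ attains $D(\eta)$, so it uses free actions. It has $\langle\xi,\bar X_f\rangle<0$, and Lemma III.1(c) applies. Note also that multiplying each $\rho_i$ by $e^{t_i}$ adds $\langle\eta,t\rangle$ to $D(\eta)$.

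(i) Ages play no role, so $A_0$ depends only on $s$ and $D$ is polyhedral. The convex function $t\mapsto\max_{\eta\ge0}\{D(\eta)+\langle\eta,t\rangle\}$ is differentiable almost everywhere in the interior of its domain. At such points the maximizer is unique. A polyhedral function has negative derivative in every nonzero feasible direction at a unique maximizer, and the feasible directions form $\mathcal C$.

(ii) Suppose $q>0$, and let $\theta(s,u)$ be the loss probability. For any real $\eta$, the optimality equation has the form
$$\phi(s,\tau)=\min_u\Big\{g(s,u,q^\tau)+\theta(s,u)\sum_{s'}P(s'|s,u)\phi(s',\tau+1)\Big\}. \tag{10}$$
The function $g(s,u,y)$ absorbs the constants $\phi(\cdot,1)$ and is analytic near $y=0$.

For a map $f:\mathcal S\to A$, put $\phi_f(y)=\sum_k(\operatorname{diag}(\theta_f)P_f)^kg_f(q^ky)$, which is also analytic near $0$. A real analytic function has a constant sign for small $y>0$. Suppose some pair $(s,u)$ has $g(s,u,y)+\theta(s,u)\sum_{s'}P(s'|s,u)\phi_f(s',qy)<\phi_f(s,y)$ for all small $y>0$. Setting $f(s)=u$ then lowers $\phi_f$ for all small $y>0$, strictly at $s$. There are finitely many maps $f$, so these improvements terminate.

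For the final $f$, the function $\phi_f(q^\tau)$ solves (10) for all large $\tau$. Bounded solutions are unique because $\max\theta<1$, so it equals $\phi$ there. Hence each $\Delta(s,\tau,u)$ is analytic in $q^\tau$ for large $\tau$, and is either eventually zero or eventually positive. This proves Assumption IV.2. The case $q=0$ is covered by (i).

In both cases, each $D(\eta)$ is attained by a rule that is eventually constant in the age. There are countably many such rules. Wherever $D$ is differentiable, its derivative is the drift of one of them. Since $D$ has only countably many corners, its one-sided derivatives form a countable set. Changing $\log\rho$ translates this set. Whenever it does not contain $0$, the feasible directional derivatives at the maximizer are negative, and the instance is regular.

(iii) Couple $(s,\tau)$ with $(s,\min(\tau,N\mathbf 1))$ as in Lemma III.1(a), using the optimal actions of either one. The two processes coalesce, so their values of $\phi$, and hence of $\Delta$, differ by $O(\max_iq_i^N)$. Thus $\Delta$ extends continuously to the compact space that includes infinite ages. Under the stated condition $A_0$ is locally constant on that space, and therefore has finite memory. ∎

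### D. Upper Bounds in Theorems IV.4 and IV.5

Assume regularity, so that $v\le v_0\le\bar v|\cdot|_1$ on $\mathcal C$ for some $\bar v\ge1$.

*Step 1: $\Gamma$ is finite and Lipschitz.* Let $z\in\mathcal Z(a,b,\ell)$ and $|a'-a|,|b'-b|\le\epsilon$. Put $w=\bar v\epsilon$. The set $K'$ belonging to $(a',b',\ell+4w)$ contains $K+[0,2w]^d$. So $h_{K'}(\xi)\ge h_K(\xi)+w\langle\xi,\mathbf 1\rangle+w|\xi|_1$, and therefore $z+w\mathbf 1\in\mathcal Z(a',b',\ell+4w)$. Since $0\in\mathcal Z(0,0,0)$, the claim follows. By its definition, $\Gamma$ is also positively homogeneous.

*Step 2: the policy is well defined.* For $\xi\notin\mathcal C$ we have $h_K(\xi)=\infty$. For $\xi\in\mathcal C$,
$$a\,v_0(\xi)\le h_K(\xi)-\langle\xi,z\rangle\le\ell|\xi|_1.$$
Hence $z$ is interior to $K$, the set $G$ lies in $\mathcal C\cap\{v_0\le\vartheta\}$, and $G$ contains all small vectors of $\mathcal C$. Lemma III.3 thus applies to $G$ and to all $G(\hat y)$, with common $m$ and $C_0$.

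Since $h_{G(\hat y)}(\zeta)=\max_i\beta_i\zeta_i^+$, the stopping rule implies $\zeta_l\le C_1\mathbf 1$ for a constant $C_1\ge1$. This defines $C_1$.

At the start of a normal block, $L\hat y\le Y_j\le L\hat y+C_1\mathbf 1$. A recovery phase therefore starts from a value $Y^{(0)}\le L\hat y+C\mathbf 1$. The inequality $\log(1+e^y)\le y^++1$ gives, by induction,
$$Y^{(l)}\le\zeta_l+(Y^{(0)}-l\mathbf 1)^+\le L\hat y+\zeta_l+C\mathbf 1.$$
For large $L$, the phase ends with $Y\le\zeta_l\le C_1\mathbf 1$, so the reset only increases $Y$. Thus $e^{Y_{j+1}}\ge e^{Y_j+S^{(j)}}+\mathbf 1$ always. Comparison with (3) gives $V_k\le Ce^{Y_j}$ throughout block $j$.

*Step 3: normal mode.* Let $t(y)=\inf\{t>0:y\in(1-t)z+tK\}$. Then $K=\{y:t(y)\le1\}$ and, by polarity, $h_G(Ly-Lz)=\vartheta aL\,t(y)$. Put $\Phi(y)=\Psi_G(y-Lz)$.

We claim that $t(y^+)\le t(y)$ on $K$. Write $y=(1-t)z+ty_0$ with $y_0\in K$ and $0<t\le1$. Then $y^+\le(1-t)z+ty_0^+$, with equality in the coordinates in $I$. The set $K$ contains $y_0^+$ and is preserved by decreasing coordinates outside $I$. This proves the claim.

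For $y\in LK$, the minimum defining $\Phi(y)$ through (4) is attained at a point of $LK$. The map $y\mapsto y^+$ is nonexpansive, so $\Phi(y^+)\le\Phi(y)$ on $LK$.

If normal mode continues, it follows that $\Phi(Y_{j+1})\le\Phi(\tilde Y_j)+\bar\xi$. After a reset, $\Phi(Y)\le C$. By (5), the numbers $\nu_j=\mathbb E[e^{\Phi(Y_j)};\ j\text{ normal}]$ satisfy $\nu_{j+1}\le\nu_j/4+C$. Hence
$$\mathbb E[e^{\Phi(Y_j)};\ j\text{ normal}]\le C\qquad\text{for all }j. \tag{11}$$
Outside $LK$ we have $\Phi\ge\vartheta aL-C$. By (5), (11) and Markov's inequality, a recovery phase starts at any given block with probability at most $Ce^{-\vartheta aL}$.

*Step 4: recovery mode.* Write $\Psi=\Psi_{G(\hat y)}$. By (4), $\Psi(y^+)\le\Psi(y)$. So (5) bounds the conditional mean of $e^{\Psi(\zeta_{l+1})}$ by $e^{\Psi(\zeta_l)}/4+C_0$.

Given the start of a phase, consider the mean of $e^{\Psi(\zeta_l)}$ restricted to the event that the phase has not ended before $l$. It is at most $2C_0$ up to $l=\lceil(\ell+1)L\rceil$. Afterwards it at least halves in each block, by the stopping rule. Its sum over $l$ is thus at most $CL$. Summing over the possible starting times gives
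$$\mathbb E[e^{\max_i\beta_i\zeta^i};\ j\text{ in recovery}]\le CLe^{-\vartheta aL}\qquad\text{for all }j, \tag{12}$$
where $\zeta$ is the value at the start of block $j$.

*Step 5: cost.* Since $Y\ge0$, telescoping gives $-S_{nm}\le Y_0+\sum_{j<n}(Y_{j+1}-\tilde Y_j)$.

In a normal block, $\Delta=0$ and $Y^i_{j+1}-\tilde Y^i_j\le Ce^{-Y_j^i}$. For $i\in I$, the set $G$ contains $-\vartheta a/z_i$ times the $i$-th unit vector. Since $z_i\ge a$, this gives $\Phi(Y_j)\ge\vartheta aL-Y_j^i-C$. By (11), $\mathbb E[e^{-Y_j^i};\ j\text{ normal}]\le Ce^{-\vartheta aL}$.

In a recovery block, $\Delta\le C$ and $|Y_{j+1}-\tilde Y_j|\le CL$. By (6) and (12),
$$J\le J^*+CL^2e^{-\vartheta aL}.$$

*Step 6: violation probability.* Let $a<b$ and take $\beta_i=\vartheta(b-a)/(\ell-\hat y_i)$. Because $0\le\hat y\in\Omega_{b-a}$, these weights are finite, bounded away from zero, and satisfy (8).

By Step 2, $|V_k|\le Ce^{\ell L}$ unless the block is in recovery and $\zeta^i>(\ell-\hat y_i)L$ for some $i$. In that case $\beta_i\zeta^i>\vartheta(b-a)L$. By (12),
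$$\sup_k\Pr\{|V_k|>Ce^{\ell L}\}\le CLe^{-\vartheta bL}.$$
Given any $0\le a\le b$, apply this construction to nearby values $a'>a$ and $b'>\max(a',b)$, with $\vartheta$ close to $1$. Steps 1 and 5 yield
$$\limsup_{L\to\infty}L^{-1}\log r^*(e^{-aL},e^{-bL})\le\Gamma(a,b).$$

*Step 7: moments.* Let $a=b=1$ and $z\le(\ell-1/p)\mathbf 1$. Take $\beta_i=p$ and $\vartheta\ge p/\kappa^*$, so that (8) holds.

In a normal block, $\hat y_i\le\ell-(1-t(\hat y))/p$. Therefore $pY_j^i\le(p\ell-\vartheta)L+\Phi(Y_j)+C$. In recovery, $pY_j^i\le p\ell L+p\zeta^i+C$. By (11) and (12), $\sup_k\mathbb E|V_k|^p\le CLe^{(p\ell-\vartheta)L}$. Combining this with Step 5 and letting $\vartheta\uparrow1$ gives $r_p^*(\delta)\le\delta^{-\Gamma_p+o(1)}$. ∎

### E. Lower Bounds in Theorems IV.4 and IV.5

Let $Q_k=\log V_k\ge0$. Then $Q_{k+1}=Q_k+X_k+R_k$, where $R_k=\log(\mathbf 1+e^{-Q_k-X_k})\ge0$. Both lower bounds follow from one concentration statement.

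**Lemma A.1.** Let $0\le a\le b$, $b>0$ and $\ell\ge0$. Suppose that, along a sequence $L\to\infty$, there are policies with
$$J\le J^*+Ce^{-aL},\qquad \overline{\Pr}\{|Q_k|>\ell L\}\le Ce^{-bL}.$$
Then $\overline{\Pr}\{Q_k/L\notin O\}\to0$ for every open set $O\supset\mathcal Z(a,b,\ell)$. In particular, $\mathcal Z(a,b,\ell)\ne\emptyset$.

*Proof. Step 1: regret.* Put $\varrho_k=\Delta(\sigma_k,u_k)+\langle\eta,R_k\rangle\ge0$. The upward increments of $Q$ are bounded. So $|Q_n|$ is at most $\ell L$ plus $C$ times the number of violations up to time $n$. Substituting $S_n=Q_n-\sum_{k<n}R_k$ in (6) gives
$$0\le\overline{\mathbb E}\varrho_k\le J-J^*+C\,\overline{\Pr}\{|Q_k|>\ell L\}. \tag{13}$$
Thus $\overline{\mathbb E}\varrho_k\le Ce^{-aL}$. Since $R_k^i\ge e^{-Q_k^i}/C$, we obtain
$$\overline{\Pr}\{Q_k^i<a'L\}\to0\qquad\text{for }i\in I\text{ and }a'<a. \tag{14}$$

*Step 2: the outer margin.* We claim that, for $0\le t\le b$,
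$$\overline{\Pr}\{Q_k/L\notin\Omega_t\}\le e^{-(b-t)L+o(L)}. \tag{15}$$
If $Q_k/L\notin\Omega_t$, some $\xi\ge0$ with $v(\xi)=1$ has $\langle\xi,Q_k\rangle+tL>\ell L|\xi|_1$. The set $\{\xi\ge0:v(\xi)=1\}$ is compact, and $\Lambda((1+\epsilon)\xi)>0$ on it for every $\epsilon>0$.

Apply Lemma III.2 with the full menu, conditionally on the history at time $k$. With probability at least $e^{-(1+\epsilon)tL}/C$, some $k'\le k+CL$ has $\langle\xi,S_{k'}-S_k\rangle>tL$. Since $R\ge0$, time $k'$ is then a violation. Each time lies in at most $CL$ of these windows. Averaging over $k$ bounds the left side of (15) by $CLe^{(1+\epsilon)tL-bL}$, which proves the claim.

*Step 3: the inner margin.* By compactness, it suffices to give each $z\in[0,\ell]^d\setminus\mathcal Z$ a neighborhood $O_z$ with $\overline{\Pr}\{Q_k/L\in O_z\}\to0$.

If $z\notin\Omega_{b-a}$, then $z\notin\Omega_t$ for some $t<b$, and (15) applies. If $z_i<a$ for some $i\in I$, then (14) applies.

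In the remaining case $z\in K$, $a>0$, and some $\xi\in\mathcal C$ has $h_K(\xi)-\langle\xi,z\rangle<a\,v_0(\xi)$. Rescale $\xi$ so that $v_0(\xi)>1$ and $h_K(\xi)-\langle\xi,z\rangle<a'<a$ for some $a'$. Let
$$O_z=\{y:h_K(\xi)-\langle\xi,y\rangle<a'\}.$$
We have $\Lambda_0(\xi)>0$. By Lemma III.1(d) with $B=A_0$, some $N$ has $\Lambda_{B_N}(\xi)>0$. Actions outside $B_N$ occur at only finitely many extended states and are not free, so they have $\Delta\ge1/C$.

Suppose $Q_k/L\in O_z$, and apply Lemma III.2 with $B_N$. With conditional probability at least $e^{-a'L}/C$, within $CL$ steps either an action outside $B_N$ is used, or $\tilde Q=Q_k+S_{k'}-S_k$ lies outside $LK$ for some $k'>k$.

In the second case, $\tilde Q^+\le Q_{k'}$. So either $Q_{k'}\notin L\Omega_{b-a}$, or $\tilde Q^i<0$ for some $i\in I$. The latter gives
$$\sum_{k\le j<k'}R_j^i=Q^i_{k'}-\tilde Q^i\ge\log(1+\rho_i\chi_i).$$
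In every case, the window contains either total regret at least $1/C$ or a visit outside $L\Omega_{b-a}$. Markov's inequality and averaging over $k$ give
$$e^{-a'L}\,\overline{\Pr}\{Q_k/L\in O_z\}\le CL\big(\overline{\mathbb E}\varrho_k+\overline{\Pr}\{Q_k/L\notin\Omega_{b-a}\}\big)\le e^{-aL+o(L)}.$$
Since $a'<a$, the lemma follows. ∎

*Completion of Theorem IV.4.* In a regular instance, Lemma A.1 and Appendix D show that $L^{-1}\log r^*(e^{-aL},e^{-L})\to\Gamma(a,1)$ for each $a\in[0,1]$. These functions of $a$ are monotone and their limit is continuous, so the convergence is uniform. Homogeneity of $\Gamma$ gives (i).

If the instance is not regular, $\mathcal Z(1,1,\ell)$ is empty for every $\ell$, because $h_K$ is finite on $\mathcal C$. Lemma A.1 gives (ii) for $\varepsilon=\delta$, and hence for $\varepsilon\le\delta$. ∎

*Completion of Theorem IV.5.* Suppose a policy has $\overline{\mathbb E}|V_k|^p<\infty$. By Markov's inequality, Lemma A.1 applies with $(a,b,\ell)=(0,1,1/p)$. Hence $p\le\kappa^*$.

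Next suppose that $J\le J^*+e^{-L}$ and $\overline{\mathbb E}|V_k|^p\le e^{(p\ell-1)L}$ along a sequence $L\to\infty$. By Markov's inequality, Lemma A.1 applies with $(1,1,\ell)$. Moreover $\overline{\Pr}\{|Q_k|>(\ell-1/p+\epsilon)L\}\to0$ for every $\epsilon>0$. The compact set $\mathcal Z(1,1,\ell)$ must therefore contain a point $z\le(\ell-1/p)\mathbf 1$. Thus $\ell-1/p\ge\Gamma_p$. ∎

### F. Proof of Theorem IV.7

Consider a window of $n$ steps starting at time $k$, and let $S=S_{k+n}-S_k$. Turning one success of loop $i$ in the window into a loss raises $S^i$ by at least $1/C$. For the last success of the window, this follows from $\omega_i(\tau)\le\omega_i(1)<1$. For any other success, it follows from
$$\omega_i(\tau+\tau')-\omega_i(\tau)\omega_i(\tau')=\chi_i(1-\chi_i)(1-q_i^\tau)(1-q_i^{\tau'}).$$

Define a second law $\tilde{\Pr}$ by replacing each $\gamma_j$ in the window by $0$, independently with probability $\alpha$. A blind policy produces the same sequence of states and actions under both laws. Given that sequence, the $\gamma_j$ are independent. By full support, the likelihood ratio has second moment at most $e^{C\alpha^2n}$, and
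$$\tilde{\mathbb E}\langle\eta,S\rangle\ge\mathbb E\langle\eta,S\rangle+\alpha n/C.$$
Choose $\alpha=2C\delta$, so that the last term is $2\delta n$.

Let $E_k=\{|V_{k+n}|>r\}$. Outside $E_k$ we have $S\le(\log r)\mathbf 1$, and always $|S|\le Cn$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle\eta,S\rangle+2\delta n\le|\eta|_1\log r+Cn\,\tilde{\Pr}(E_k)\le|\eta|_1\log r+Cn\,e^{C\delta^2n}\Pr(E_k)^{1/2}.$$
By (6), the lower long-run average of $\mathbb E\langle\eta,S\rangle$ over $k$ is at least $-\delta n$. Average the last display over $k$, use concavity of the square root, and take $n=\lceil2|\eta|_1\delta^{-1}\log r\rceil$. This yields
$$\delta/2\le Cr^{C\delta}\,\overline{\Pr}\{|V_k|>r\}^{1/2},$$
which is the claim. ∎
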